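# The Price of Pruning: Sample and Time Lower Bounds for Targeted Causal Effect Estimation With an Unknown Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

To estimate a causal effect between target variables, it suffices to learn the graph over their possible ancestors. Sequential Non-Ancestor Pruning (SNAP; Schubert et al., 2025) exploits this, and with oracle tests it can replace an exponential search by quadratically many marginal tests. In this paper, we determine what this saving costs in samples. We first give a sparse Gaussian model on $n$ variables that PC learns from $O(\log n)$ samples, but in which SNAP prunes the confounder even with $2^{n-4}$ samples. We then show that efficient algorithms cannot avoid such a cost in general, even if the targets have at most six possible ancestors and all short-range dependences have inverse-polynomial strength. Let $\mu$ be a lower bound on the nonzero marginal correlations. On our class of models, PC needs polynomially many samples regardless of $\mu$, and SNAP needs $O(\mu^{-2}\log n)$. Every polynomial-time algorithm needs $\Omega(\mu^{-2})$ samples unless NP = RP. Under the randomized exponential time hypothesis, so does every subexponential-time algorithm. The bound applies even to finding the sign of the effect.

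## 1 INTRODUCTION

Estimating a causal effect by adjustment requires some knowledge of the causal graph. Schubert et al. (2025) show that the relevant part is the subgraph over the possible ancestors of the targets. Their SNAP algorithm discards other variables as soon as low-order conditional independence (CI) tests mark them as non-ancestors. If only a few variables survive the marginal tests, the rest of the problem is trivial, however complicated the discarded part is.

These guarantees assume oracle tests. With finite data, SNAP and the PC algorithm (Spirtes et al., 2000) rely on different dependences. PC only has to detect those transmitted by one or two edges (Ramsey et al., 2006). SNAP orients edges before the skeleton is known, so it also relies on dependences between distant variables, which can be much weaker. One would like an algorithm that is as fast as SNAP and needs as few samples as PC.

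In this paper we show that, under standard complexity assumptions, there is no such algorithm. Our contributions are:

- We give an explicit model with maximum degree three and positive weights on which PC needs logarithmically many samples and every version of SNAP needs exponentially many (Theorem 3.1).
- We prove a sample lower bound for all efficient algorithms, whether or not they use CI tests, on models that oracle SNAP reduces to six variables (Theorem 3.2). It covers finding an adjustment set, finding the sign of the effect, and finding an ancestral set that omits one percent of the variables.
- SNAP attains this bound up to a factor $\log n$. It is therefore nearly optimal among efficient algorithms, while its gap to PC can be arbitrarily large.

## 2 PRELIMINARIES

A *model* is a directed acyclic graph (DAG) $D$ on $n$ variables with a centered Gaussian distribution that is Markov to $D$. Its covariance $\Sigma$ is positive definite. The targets are $X$ and $Y$, and $G$ is the completed partially directed acyclic graph (CPDAG) of $D$. A set is *ancestral* if it contains all ancestors of its members. A *possible ancestor* is an ancestor in some DAG represented by $G$. Adjustment sets are *valid* in the usual graphical sense (Perković et al., 2018).

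A *test* is a triple $(a,b,S)$ with $a\neq b$ and $a,b\notin S$. We write $K=\{a,b\}\cup S$, and $\rho_{ab\cdot S}$ for the partial correlation. It vanishes exactly when $(\Sigma_K^{-1})_{ab}$ does. If $\Sigma\succeq\kappa\,\mathrm{Id}$, then

$$|\rho_{ab\cdot S}|\ge\kappa\,|(\Sigma_K^{-1})_{ab}|. \tag{1}$$

Given $N$ samples, PC and SNAP declare dependence when the sample partial correlation exceeds a threshold in absolute value, as in the Fisher-Z test.

A walk is *active* given $S$ if its colliders lie in $S$ and its other nodes do not. Two nodes are d-connected exactly when an active walk joins them. A model is *faithful* if every d-connected test has nonzero partial correlation.

**Definition 2.1.** A model is *$(L,\lambda)$-faithful* if $|\rho_{ab\cdot S}|\ge\lambda$ whenever $a$ and $b$ are joined by a walk with at most $L$ edges that is active given $S$.

For $L=2$, this is the adjacency and orientation faithfulness of Ramsey et al. (2006) with margin $\lambda$. For $L=\infty$, it is strong faithfulness (Zhang and Spirtes, 2003).

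SNAP(0) joins all pairs that test as marginally dependent. It puts arrowheads at the middle node of every unshielded triple. It then retains the nodes that have a path to a target with no arrowhead pointing backwards. SNAP($k$) and SNAP($\infty$) begin with this step and never restore a node. Schubert et al. (2025) prove that, with oracle tests in a faithful model, the retained set is ancestral and contains all possible ancestors of the targets. They also prove that its CPDAG is the restriction of $G$.

The following bounds are standard (cf. Kalisch and Bühlmann, 2007).

**Lemma 2.1.** *Each of the following holds with probability at least $1-1/n$.*

1. *In a $(2,\lambda)$-faithful model, PC with threshold $\lambda/2$ returns $G$ from $O(\lambda^{-2}n)$ samples. If the maximum degree is at most $d$, where $d\ge1$, then $O(\lambda^{-2}d\log n)$ samples suffice.*
2. *In a faithful model whose nonzero marginal correlations have absolute value at least $\mu$, SNAP(0) with threshold $\mu/2$ agrees with its oracle version from $O(\mu^{-2}\log n)$ samples.*

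## 3 THE PRICE OF NON-ANCESTOR PRUNING

The bound for PC in Lemma 2.1 does not involve $\mu$, whereas the bound for SNAP does. We first show that SNAP really depends on $\mu$, and then that every efficient algorithm does. All proofs are in App. A.

### 3.1 Distant Ancestors Can Prune a Confounder

Let $Dep(V)$ consist of $V$ and the variables that test as marginally dependent on it. Pruning is governed by inclusions between these sets (cf. Textor et al., 2015).

**Lemma 3.1.** *Whatever the test outcomes, SNAP(0) retains $V$ only if $Dep(V)\subseteq Dep(T)$ for some target $T$.*

A confounder is therefore lost as soon as one variable tests as dependent on it and independent of both targets. A long chain supplies such a variable at every scale.

**Example 3.1.** Let $n=2m+4$. Let $W_m$, $Z$ and all noise terms be independent standard Gaussians, and set

$$W_j=\tfrac12W_{j+1}+\tfrac{\sqrt3}{2}\varepsilon_j\quad(0\le j<m),\qquad X=\tfrac14(W_0+Z)+\varepsilon_X,\qquad Y=\tfrac14(W_0+X)+\varepsilon_Y.$$

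The remaining $m$ variables are isolated. All edges at $X$ are directed in the CPDAG, so the effect of $X$ on $Y$ is identifiable. Every valid adjustment set contains $W_0$.

**Theorem 3.1.** *The model in Example 3.1 is faithful, and PC recovers its CPDAG from $O(\log n)$ samples with probability tending to one. Now let $N\to\infty$ with $N\le2^{n-4}$, and use Fisher-Z tests at any level $\alpha=\alpha(n)\le1/2$. Then SNAP($k$), for every $k$ including $\infty$, prunes $W_0$ with probability tending to one.*

Here $\mu^{-2}$ is of order $2^n$, so the bound for SNAP in Lemma 2.1 is tight up to its logarithm. Tuning the significance level does not help.

### 3.2 Six Possible Ancestors Are Hard to Find

Theorem 3.1 concerns one pruning rule. To bound all possible improvements, we consider a class that is favorable to both SNAP and PC.

**Definition 3.1.** For $L\ge2$ and $0<\mu\le\lambda$, the class $\mathcal M_L(n,\lambda,\mu)$ consists of the faithful models on $n$ variables such that:

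- the model is $(L,\lambda)$-faithful;
- every nonzero marginal correlation has absolute value at least $\mu$;
- oracle SNAP(0) retains at most six variables;
- $X\to Y$ is an edge, and all edges at $X$ are directed in $G$.

The last condition makes the effect of $X$ on $Y$ identifiable by adjustment. An *algorithm* is any randomized program that receives $n$ and reads the digits of its samples at unit cost. The randomized exponential time hypothesis (rETH) states that, for some $\epsilon>0$, no bounded-error algorithm decides 3-SAT on $v$ variables in time $O(2^{\epsilon v})$.

**Theorem 3.2.** *For every $L\ge2$ there are constants $c,c'>0$ with the following property. Let $\lambda=n^{-c}$, and let $\mu=\mu(n)\in(0,\lambda]$ be arbitrary. Fix one of these tasks:*

1. *return a valid adjustment set for the effect of $X$ on $Y$;*
2. *return the sign of this effect, given that its absolute value exceeds $1/2$;*
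3. *return an ancestral set that contains the targets and has at most $0.99n$ variables.*

*Suppose that, for all large $n$, an algorithm solves the task on every model in $\mathcal M_L(n,\lambda,\mu)$ with probability at least $2/3$, using at most $c'\mu^{-2}$ samples. If it runs in polynomial time, then NP = RP. If it runs in time $2^{o(n)}$, then rETH is false.*

Together with Lemma 2.1, this gives the following bounds for finding a valid adjustment set on $\mathcal M_L(n,\lambda,\mu)$.

| Method | Computation | Samples |
|---|---|---|
| PC | $2^{O(n)}$ tests | $O(n^{2c+1})$ |
| SNAP(0) followed by PC | $\binom n2+O(1)$ tests | $O(\mu^{-2}\log n)$ |
| Any algorithm, under rETH | time $2^{o(n)}$ | $\Omega(\mu^{-2})$ |

Taking $\mu=n^{-a}$ with $a$ large makes the gap between the first and last rows an arbitrarily large polynomial. Taking $\mu=2^{-n}$ gives a pure time bound, because an algorithm cannot read more samples than it has steps.

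**Corollary 3.1.** *Under rETH, no algorithm solves any of the three tasks on $\mathcal M_L(n,n^{-c},2^{-n})$ in time $2^{o(n)}$, however many samples it is offered.*

### 3.3 The Construction

We build a distribution in which a variable $W$ is either a confounder of $X$ and $Y$ or a distant descendant of both. Which of the two holds depends on whether a given graph has an independent set of size $k$.

Let $B=\{U,Z_1,Z_2,Z_3,X,Y,W\}$, and let $D_B$ be the DAG on $B$ with edges

$$Z_1,Z_2,W\to X,\qquad Z_1,Z_2,Z_3,W,X\to Y.$$

We call $U,Z_1,Z_2,Z_3$ the *roots*. The $Z_i$ make the effect identifiable, and $U$ will let oracle SNAP prune everything outside $B$. A test is a *$B$-separation* if $K\subseteq B$ and $S$ d-separates $a$ and $b$ in $D_B$.

We start from a template of constant size, with layers

$$H_0=B\setminus\{W\},\qquad H_i=\{P_i,Q_i\}\quad(1\le i\le L),\qquad H_{L+1}=\{W\}.$$

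The layers form a Markov chain that ends in $W$, but on $B$ alone, $W$ looks like a confounder.

**Lemma 3.2.** *There is a positive definite rational covariance matrix $\Gamma$ on these variables such that:*

1. *a test has zero partial correlation if and only if it is a $B$-separation, or $S$ contains a whole layer strictly between those of $a$ and $b$;*
2. *the coefficient of $X$ in the regression of $Y$ on $X,Z_1,Z_2,Z_3$ exceeds $1/2$, and it is below $-1/2$ when $W$ is added.*

Next we hide the separating layers. Let $F$ be a graph on $\{1,\dots,m\}$ with adjacency matrix $A$ and at most one independent set of size $k$, where $1\le k\le m$. Replace each $P_i$ by a *pool* $P_{i,1},\dots,P_{i,m}$, so that $n=7+L(m+1)$.

The *type* $\bar x$ of a variable $x$ is $P_i$ if $x$ is in pool $i$, and $x$ itself otherwise. Put $\Sigma_{xy}=\Gamma_{\bar x\bar y}$, except that for two pool variables

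$$\Sigma_{P_{i,u}P_{j,v}}=\Gamma_{P_iP_j}+\mathbf 1[i=j]\,\sigma_i\big(k\,\mathbf 1[u=v]-1\big)+\delta\,\omega_{ij}A_{uv}. \tag{2}$$

Here $\sigma_i$ and $\omega_{ij}=\omega_{ji}$ are constants, and $\delta$ is small.

Suppose $F$ has an independent $k$-set $I$. Averaging each pool over $I$ then reproduces the template exactly. We call the variables $P_{i,v}$ with $v\notin I$ *decoys*, and write $H_i^I$ for the non-decoys in layer $i$. The next lemma shows that every other choice from the pools fails to separate, by an inverse-polynomial margin.

**Lemma 3.3.** *There are algebraic numbers $\sigma_i,\omega_{ij}>0$ and constants $\kappa,c_0,c_1>0$, all depending only on $L$, such that the following holds for $\delta=n^{-c_0}$ and large $n$. We have $\Sigma\succeq\kappa\,\mathrm{Id}$, and every test satisfies $|(\Sigma_K^{-1})_{ab}|\ge n^{-c_1}$ unless one of the following holds:*

- *(E1) the test is a $B$-separation;*
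- *(E2) $I$ exists, $K$ contains no decoy, and $S\supseteq H_i^I$ for a layer $i$ strictly between those of $a$ and $b$.*

If $I$ does not exist, then $\Sigma$ is strongly faithful to a DAG in which $W$ is a confounder. If $I$ exists, then $\Sigma$ is close to a faithful model in which $W$ is a descendant of $Y$ at distance $L+1$. In that model, the correlations between $W$ and the roots are of order $\mu$. An algorithm can either collect enough samples to see them or decide whether $I$ exists. In both cases, every d-connected test outside the seven variables of $B$ has strength at least $\lambda$.

## 4 RELATED WORK

SNAP has been followed by LOAD, which finds optimal adjustment sets by local search (Schubert et al., 2026a), and by versions that use background knowledge (Schubert et al., 2026b). Theorem 3.2 covers every method that learns from observational samples alone, including local and score-based methods.

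The closest lower bound is due to Franquesa Monés et al. (2026), building on Zhang et al. (2024). They show that learning a CPDAG with an undirected clique of size $s$ takes $2^{\Omega(s)}$ oracle tests. We take from these works the idea of hiding a separating set inside a clique. Chickering et al. (2004) prove that large-sample structure learning is NP-hard when the distribution need not be faithful to a DAG on the observed variables. These bounds concern the whole graph and persist with exact information. In our problem, the answer involves six variables, and an exact oracle finds it with quadratically many tests. To our knowledge, Theorem 3.2 is the first separation between the statistical and the computationally efficient sample complexity of targeted causal effect estimation.

Robins et al. (2003) show that faithfulness alone does not give uniform consistency, and Uhler et al. (2013) show that strong faithfulness is restrictive. Our class has no such statistical obstruction, since PC succeeds uniformly on it. Sondhi and Shojaie (2019) also distinguish short-range from long-range dependence, and use this to reduce the order of tests. Jahn et al. (2026) give an algorithm whose cost grows as its faithfulness assumption is weakened.

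The idea that additional samples can reveal an answer that is hard to compute from few samples goes back to Decatur et al. (1999). Berthet and Rigollet (2013) establish such a gap for sparse principal components, assuming that planted clique is hard. Our bound uses only worst-case assumptions.

## 5 RELATION TO PUBLISHED EXPERIMENTS

We report no new experiments. Schubert et al. (2025) observe that SNAP sometimes prunes possible ancestors in finite samples, and their results on the Andes network indicate how strong this effect can be. The network has 223 variables, so there are $\binom{223}{2}=24753$ marginal tests. SNAP($\infty$) performs 24753.07 tests on average. Almost no conditional test is therefore left to run after the first pruning step, although the optimal adjustment sets involve about 48 variables.

Its structural Hamming distance is 168.93, compared with 74.33 for PC, while the effect estimation errors differ by less than one standard deviation. These figures are consistent with the mechanism in Lemma 3.1.

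## 6 CONCLUSIONS

The possible ancestors determine the effects between the targets, but finding even six of them can require either exponential time or enough samples to detect the weakest marginal correlation. SNAP pays the second price, and no efficient algorithm pays substantially less in the worst case. This remains true when strong faithfulness is assumed up to any fixed range.

Theorem 3.2 is conditional on complexity assumptions and leaves a factor $\log n$ open. Its hard models are dense and use nearly cancelling paths. Theorem 3.1 is unconditional and needs neither feature, but it applies only to SNAP's pruning rule. Better rules may exist for sparse models or for models without cancellation.

## A PROOFS

### A.1 Proof for Lemma 2.1

A sample partial correlation given $S$ is distributed as an ordinary sample correlation from $N-|S|$ observations (Fisher, 1924). Bernstein's inequality for sample second moments therefore gives absolute constants $C_1,C_2>0$ with

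$$\Pr\big(|\hat\rho_{ab\cdot S}-\rho_{ab\cdot S}|\ge t\big)\le C_1e^{-C_2(N-|S|)t^2}. \tag{3}$$

A union bound over all pairs proves part 2.

For part 1, suppose that all tests of order at most $d$ have error below $\lambda/2$. Then PC removes no true edge. Parent sets thus remain available for conditioning, so every other edge is removed by order $d$, and the search stops. By $(2,\lambda)$-faithfulness, a recorded separating set contains the middle node of an unshielded triple exactly when that node is a non-collider. The skeleton and v-structures are therefore correct, and so is the CPDAG. The number of tests of order at most $d$ is $n^{O(d)}$, and it is always at most $n^22^n$. Applying (3) gives both bounds. ∎

### A.2 Proof for Lemma 3.1

Let $V=V_0,\dots,V_r=T$ be a path with no arrowhead pointing backwards. Suppose some $V'$ belongs to $Dep(V_i)\setminus Dep(V_{i+1})$. Then $V',V_i,V_{i+1}$ is an unshielded triple. This puts an arrowhead at $V_i$ on its edge to $V_{i+1}$, a contradiction. Hence $Dep(V_0)\subseteq\dots\subseteq Dep(V_r)$. ∎

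### A.3 Proof for Theorem 3.1

**PC succeeds.** By Lemma 2.1, it suffices to show that the model is faithful, and $(2,\lambda)$-faithful for a constant $\lambda>0$.

First consider pairs among $Z,W_0,X,Y$. Conditioning on other variables only changes the variance of $W_0$ to some $v\in[3/4,1]$. In this order, the four variables then have precision matrix

$$\Theta=\frac1{16}\begin{pmatrix}17&1&-4&0\\1&16/v+2&-3&-4\\-4&-3&17&-4\\0&-4&-4&16\end{pmatrix}.$$

- Given both remaining variables, only the d-separated pair $Z,Y$ has a zero entry.
- Given one of them, the other variable $x$ is marginalized, and the entry becomes $\Theta_{ab}-\Theta_{ax}\Theta_{xb}/\Theta_{xx}$. For an edge, the first term has size at least $3/16$ and the second at most $1/16$. For $Z,Y$, only the second term is nonzero. For $Z,W_0$, the value is $1/16$ or $1/16-3/68$.
- Given neither, all covariances are positive except that of the d-separated pair $Z,W_0$.

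All d-connected tests among these pairs are thus nonzero. By continuity in $v$, they are bounded away from zero.

Each chain edge is a bridge in the graph of nonzero entries of $\Sigma^{-1}$. Marginalizing other variables leaves its entry $-2/3$ unchanged and cannot increase the diagonal entries, which are at most $2$. Its partial correlation is therefore at least $1/3$ for every $S$.

Finally, let $j\ge1$, and let $b\notin\{W_{j-1},\dots,W_m\}$ be d-connected to $W_j$ given $S$. Then $W_{j-1}\notin S$, and $b$ is d-connected to $W_{j-1}$. Since $S\cup\{W_{j-1}\}$ separates $W_j$ from $b$,

$$\rho_{W_jb\cdot S}=\rho_{W_jW_{j-1}\cdot S}\;\rho_{W_{j-1}b\cdot S}.$$

Induction on $j$ gives faithfulness. For an active walk with two edges, both factors belong to edges, which gives the constant margin.

**SNAP fails.** By Lemma 3.1, it suffices to find a *witness* in $Dep(W_0)\setminus(Dep(X)\cup Dep(Y))$. Let $t$ be the threshold on sample correlations. Since $\alpha\le1/2$, we have $\liminf t\sqrt N>0$. By passing to subsequences, we may assume that $t\sqrt N\to t^*\in(0,\infty]$.

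*Case $t^*=\infty$.* The correlation of $W_j$ with $W_0$ is $2^{-j}$, and its correlation with either target is at most $\frac5{16}2^{-j}$. Let $j\ge0$ be smallest with $2^{-j}<2.4t$. For large $n$ we have $t\ge N^{-1/2}\ge2^{-m}$, so $j\le m$. Both correlations of $W_j$ with the targets are below $0.75t$. Moreover, either $j=0$ or its correlation with $W_0$ is at least $1.2t$. By (3), the sampling errors are $o(t)$ in probability. So $W_j$ is a witness with probability tending to one.

*Case $t^*<\infty$.* Condition on the samples of $W_0,X,Y$. The sample correlations of an isolated variable with these three are the inner products of a uniformly random unit vector in $\mathbb R^{N-1}$ with three fixed unit vectors. The Gram matrix of the fixed vectors converges in probability to the correlation matrix of $(W_0,X,Y)$, which is positive definite. After scaling by $\sqrt N$, the three sample correlations therefore converge to a nondegenerate Gaussian vector. Each isolated variable is thus a witness with conditional probability tending to a positive constant. These $m$ events are conditionally independent, so one of them occurs with probability tending to one. ∎

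### A.4 Proof for Lemma 3.2

We parametrize a family of matrices with the required independences and show that a generic member has no others.

**The family.** Write $\Gamma_{ji}$ for the block with rows $H_j$ and columns $H_i$. Let $\mathcal F$ consist of the symmetric matrices with these properties:

- (F1) $\Gamma_{00}$ vanishes on pairs that are non-adjacent in $D_B$.
- (F2) There are matrices $R_1,\dots,R_L$ with $\Gamma_{j+1,i}=R_j\Gamma_{ji}$ for $1\le j\le L$ and $0\le i\le j$.
- (F3) The four root columns of $\Gamma_{10}$ are multiples of one vector $y\in\mathbb R^2$ with $R_L\cdots R_1y=0$.

In a positive definite member, the layers form a Markov chain by (F2). By (F3), $W$ is uncorrelated with the roots. So the roots and $W$ are mutually independent, $(U,Z_3)$ is independent of $(Z_1,Z_2,W,X)$, and $U$ is independent of the rest of $B$. Hence the marginal on $B$ is Markov to $D_B$. In the same way, the marginal on $H_0$ is Markov to $D_B$ with $W$ deleted. All independences listed in part 1 therefore hold.

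**A polynomial parametrization.** Let $y^\perp$ be the rotation of $y$ by a right angle. For free vectors $y_i,f_i,g_i\in\mathbb R^2$ and a free scalar $w$, set

$$R_i=y_{i+1}f_i^\top+g_i(y_i^\perp)^\top\quad(i<L),\qquad R_L=w\,(y_L^\perp)^\top.$$

Let the root columns of $\Gamma_{10}$ be free multiples of $y_1$. Let its other columns and the diagonal blocks be free, subject to (F1). Then (F2) defines a polynomial map into $\mathcal F$, because

$$R_iy_i\in\operatorname{span}(y_{i+1})\quad(i<L),\qquad R_Ly_L=0. \tag{4}$$

This map is onto $\mathcal F$. Given a member, set $y_i=R_{i-1}\cdots R_1y$ for as long as this vector is nonzero. Choose the remaining $y_i$ backwards from $i=L$, each as a nonzero solution of the single linear equation that (4) imposes on it. All $y_i$ are now nonzero and satisfy (4). Expanding $R_i$ in the basis $y_i,y_i^\perp$ gives the required form.

**No other independences.** A partial correlation vanishes exactly when a minor of $\Gamma$ vanishes, and that minor is a polynomial in the parameters. Fix a test not listed in part 1, with $a$ in a layer no later than that of $b$. We give a member of $\mathcal F$ in which this test is dependent.

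Each example is a linear structural equation model with unit noise variances. Edge weights are $1$ unless stated otherwise, and unmentioned variables are isolated. A *rail* is a directed path that advances one layer at each step. All examples satisfy (F1) and (F2).

1. *$a,b$ is not a non-adjacent pair of $D_B$.* If they share a layer, use the edge $a\to b$. Otherwise use a rail from $a$ to $b$ that avoids $S$. It exists because $S$ contains no whole layer between them. No root is connected to $W$, so (F3) holds.

2. *$a,b$ are non-adjacent in $D_B$, and $S\subseteq B$.* They are d-connected in $D_B$, so neither is $U$. If $Y\in S$, then $Y$ is a common child. Otherwise the only possible active path is $a\to X\gets b$ with $X\in S$. Thus $S$ contains a common child $x$. If $b\ne W$, use $a\to x\gets b$. If $b=W$, use $a\to x$, a rail $x\to P_1\to\dots\to W$, and an edge $a\to P_1$ of weight $-1$. The root columns of $\Gamma_{10}$ vanish, so (F3) holds. In both cases $\Gamma_{ab}=0$ and $\Gamma_{ax}\Gamma_{xb}\ne0$, so the test is dependent.

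3. *$a,b\in H_0$ are non-adjacent in $D_B$, and $S\not\subseteq B$.* Choose $x\in S\setminus B$ in the earliest possible layer. Use a rail from a node of $H_1$ to $x$, and make $a$ and $b$ parents of its first node. Then $R_L=0$ and the root columns are parallel, so (F3) holds. Again $\Gamma_{ab}=0$ and $\Gamma_{ax}\Gamma_{xb}\ne0$.

4. *$a$ is a root, $b=W$, and $S\not\subseteq B$.* Use two internally disjoint rails from $a$ to $W$, the first of which avoids $S$. The second then meets $S$. Give its last edge weight $-1$. The rails cancel, so (F3) holds. Given $S$, the second rail is blocked, and $\operatorname{Cov}(a,W\mid S)=\operatorname{Var}(a\mid S)>0$.

So each of the finitely many unwanted minors is a nonzero polynomial.

**The sign change.** Use the edge $X\to Y$, edges $X,Y\to P_1$ of weight $\beta$, and a rail from $P_1$ to $W$. This model belongs to $\mathcal F$. Its two regression coefficients are $1$ and $1-2\beta^2/(\beta^2+L+1)$, so part 2 holds for large $\beta$. Part 2 and positive definiteness are open conditions. We can therefore choose a nearby rational parameter point at which no unwanted minor vanishes. ∎

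### A.5 Proof for Lemma 3.3

Fix a test outside (E1) and (E2). In Steps 1–3 we set $\delta=1$ and treat $\sigma$ and $\omega$ as indeterminates. We regard $(\Sigma_K^{-1})_{ab}$ as a power series in $\omega$ with coefficients in $\mathbb Q(\sigma)$. The *order* of a nonzero series is the smallest total $\omega$-degree of its terms.

We show that this series is nonzero and has order at most $2L+2$. It suffices to show this after setting some $\omega_{ij}$ to zero or equal to each other. If $K\subseteq B$, the series is a nonzero constant by Lemma 3.2, so assume $K\not\subseteq B$. Step 4 converts the bound on the order into a numerical margin.

**Step 1: Inverting without coupling between pools.** Set $\omega_{ij}=0$ for $i\ne j$, and let $\Theta$ be the resulting $\Sigma_K^{-1}$. For each pool that meets $K$, put $K_i=\{v:P_{i,v}\in K\}$ and $n_i=|K_i|$. Define

$$C_i=(k\sigma_i\,\mathrm{Id}+\omega_{ii}A)_{K_i},\qquad s_i=(\mathbf 1^\top C_i^{-1}\mathbf 1)^{-1},\qquad w_i=s_iC_i^{-1}\mathbf 1,\qquad h_i=s_i-\sigma_i.$$

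Let $\bar\Gamma$ be $\Gamma$ restricted to the types in $K$, with $h_i$ added to the diagonal entry of $P_i$. Write $w(x)$ for the entry of $w_i$ at $x$ if $x$ is in pool $i$, and put $w(x)=1$ otherwise. Then

$$\Theta_{xy}=w(x)w(y)(\bar\Gamma^{-1})_{\bar x\bar y}+\begin{cases}(C_i^{-1}-w_iw_i^\top/s_i)_{xy}&\text{if }x,y\text{ are both in pool }i,\\0&\text{otherwise.}\end{cases} \tag{5}$$

To verify this, write $\Sigma_K$ as the matrix $(\bar\Gamma_{\bar x\bar y})$ plus the diagonal blocks $C_i-s_i\mathbf 1\mathbf 1^\top$. Then multiply by (5), using $\mathbf 1^\top w_i=1$ and $C_iw_i=s_i\mathbf 1$.

At $\omega=0$ we have $w_i=\mathbf 1/n_i$. For $x,y$ in pool $i$, formula (5) becomes

$$\Theta_{xy}\big|_{\omega=0}=\frac{(\bar\Gamma^{-1})_{P_iP_i}\big|_{\omega=0}}{n_i^2}+\frac{\mathbf 1[x=y]-1/n_i}{k\sigma_i}. \tag{6}$$

The first summand is finite and positive at $\sigma=0$, where $\bar\Gamma$ is a principal submatrix of $\Gamma$.

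If $K_i$ spans $e_i$ edges of $F$, then

$$h_i=\sigma_i(k/n_i-1)+2e_i\omega_{ii}/n_i^2+O(\omega_{ii}^2).$$

If $K_i$ is an independent $k$-set, then $h_i$ is identically zero. Otherwise its lowest-order term is a nonzero rational multiple of $\sigma_i$ or of $\omega_{ii}$.

**Step 2: The zeros of $\Theta$.** Call layer $i$ *closed* if $Q_i\in K$ and $K_i$ is an independent $k$-set. We claim that for distinct $x,y\in K$:

> $(*)$ $\Theta_{xy}=0$ if a closed layer lies strictly between the layers of $x$ and $y$. Otherwise $\Theta_{xy}$ is nonzero and has order at most $L$.

If $x$ and $y$ share a pool, then (6) has a pole at $\sigma_i=0$, so it is nonzero.

Otherwise, let $\bar S$ be the set of types in $K$ other than $\bar x,\bar y$. By (5) and Cramer's rule, $\Theta_{xy}$ is a series of order zero times

$$\sum_J m_J\prod_{P_i\in J}h_i.$$

Here $J$ ranges over the subsets of $J^*=\{P_i\in\bar S:h_i\ne0\}$, and $m_J$ is the minor of $\Gamma$ for the test $(\bar x,\bar y,\bar S\setminus J)$. The lowest-order terms of the products are distinct monomials. So the sum vanishes exactly when all $m_J$ vanish, and otherwise its order is at most $L$.

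A closed layer between $x$ and $y$ is contained in every $\bar S\setminus J$, so all $m_J$ vanish by Lemma 3.2.

Conversely, suppose that all $m_J$ vanish. Since $K\not\subseteq B$, the test for $J=\emptyset$ is not a $B$-separation. By Lemma 3.2, $\bar S$ contains a whole layer, and hence some $Q_i$. Then the test for $J=J^*$ is not a $B$-separation either. So $\bar S\setminus J^*$ contains a whole layer between $x$ and $y$, and this layer is closed. This proves $(*)$.

If no closed layer lies strictly between $a$ and $b$, then $(*)$ gives the required bound on the order.

**Step 3: One decoy destroys the separation.** Now suppose there is such a closed layer, so that $I$ exists. Let $a$ be in the earlier layer, and let $p\le q$ be the first and last closed layers strictly between $a$ and $b$.

Let $\alpha$ and $\beta$ be the columns of $\Theta$ at $a$ and $b$. Write $\alpha_i,\beta_i$ for their restrictions to pool $i$. By $(*)$ and (5),

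$$\alpha_i=0\ \ (i>p),\qquad\beta_i=0\ \ (i<q),\qquad\alpha_p=c_\alpha\mathbf 1,\qquad\beta_q=c_\beta\mathbf 1,$$

where $c_\alpha$ and $c_\beta$ are nonzero and have order at most $L$.

Since (E2) fails, some pool $j$ has $K_j\not\subseteq I$. In particular, $j\ne p,q$. Every vertex outside $I$ has a neighbor in $I$, since otherwise an exchange would give a second independent $k$-set. Hence the restriction $z$ of $A\mathbf 1_I$ to $K_j$ is a nonzero vector of nonnegative integers.

Restore the coupling between different pools, and call this part of the covariance $\Delta$. Since $\Theta_{ab}=0$,

$$(\Sigma_K^{-1})_{ab}=-\alpha^\top\Delta\beta+\alpha^\top\Delta\Theta\Delta\beta-\cdots.$$

*Case $\beta_j\ne0$.* Then $j>q$ and $\alpha_j=0$. The coefficient of $\omega_{pj}$ in the first term is $-c_\alpha z^\top\beta_j$.

- If $b$ is not in pool $j$, then $\beta_j$ is $w_j$ times a nonzero series of order at most $L$. The series $z^\top w_j$ has a positive constant term.
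- If $b$ is in pool $j$, then by (6) the constant term of $z^\top\beta_j$ is the sum of a rational multiple of $1/\sigma_j$ and a function that is finite and positive at $\sigma=0$. Such a sum is nonzero.

In both cases we obtain a nonzero term of degree at most $2L+1$.

*Case $\alpha_j\ne0$.* The same argument applies to the coefficient of $\omega_{jq}$.

*Case $\alpha_j=\beta_j=0$.* Set $\omega_{pj}=\omega_{qj}=s$, and set all other couplings between pools to zero. Let $\tilde z$ equal $z$ on pool $j$ and zero elsewhere. Then $\Delta\alpha=sc_\alpha\tilde z$ and $\Delta\beta=sc_\beta\tilde z$. The coefficient of $s^2$ is therefore $c_\alpha c_\beta\,\tilde z^\top\Theta\tilde z$. Its last factor has a nonzero constant term, because $\Theta|_{\omega=0}$ is positive definite for small positive $\sigma$ (see Step 4). We obtain a nonzero term of degree at most $2L+2$.

**Step 4: Choosing the constants.** Write (2) as $\Sigma=\Sigma^0+\delta E$, and let $\gamma$ be the smallest eigenvalue of $\Gamma$. The matrix $\Sigma^0$ is obtained from $\Gamma$ by subtracting $\sigma_i$ from the variance of $P_i$, copying $P_i$ across its pool, and adding independent noise of variance $k\sigma_i$ to each copy. If $0<\sigma_i\le\gamma/2$ for all $i$, it follows that $\Sigma^0\succeq2\kappa\,\mathrm{Id}$ with $2\kappa=\min_i\sigma_i$.

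Put $\Theta^0=(\Sigma_K^0)^{-1}$. Then

$$(\Sigma_K^{-1})_{ab}=\sum_{s\ge0}(-\delta)^s\,t_s,\qquad t_s=\big(\Theta^0(E_K\Theta^0)^s\big)_{ab}.$$

By Steps 1–3, some $t_s$ with $s\le2L+2$ is a nonzero rational function of $(\sigma,\omega)$.

In (5), the matrix $\bar\Gamma$ has at most $2L+7$ rows, $\Gamma$ is fixed, and $k,n_i\le n$. So the entries of $\Theta^0$ are ratios of integer polynomials with a common denominator, bounded degree, and coefficients of size $n^{O(1)}$. Each $t_s$ with $s\le2L+2$ is a sum of polynomially many products of boundedly many such entries and variables $\omega_{ij}$. It is therefore a ratio of integer polynomials with coefficients of size $n^{O(1)}$ and degree at most some $d=d(L)$.

We use Liouville's argument to bound these values from below. Let $r$ be the number of indeterminates, and put $\ell=(d+1)^r$ and $\theta=2^{1/\ell}$. Fix an integer $M\ge4/\gamma$, and give the indeterminates the values

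$$\theta^{(d+1)^i}/M,\qquad i=0,\dots,r-1.$$

These values lie in $(0,\gamma/2]$. Distinct monomials of degree at most $d$ become rational multiples of distinct powers $\theta^j$ with $j<\ell$. These powers are linearly independent over $\mathbb Q$, since $x^\ell-2$ is irreducible.

So $M^d$ times the value of any nonzero polynomial as above is a nonzero algebraic integer. Each of its $\ell$ conjugates has size $n^{O(1)}$, and their product has size at least one. Its own size is therefore at least $n^{-O(1)}$. Consequently, there is a constant $C=C(L)$ such that every $t_s$ with $s\le2L+2$ is either identically zero or has absolute value at least $n^{-C}$.

Finally, $\|E\|=O(n)$ and $\|\Theta^0\|=O(1)$. Take an integer $c_0\ge C+2L+4$, and let $t_s$ be the first nonzero coefficient. The later terms sum to $O((\delta n)^{s+1})=o(\delta^sn^{-C})$. Hence

$$|(\Sigma_K^{-1})_{ab}|\ge\tfrac12\delta^{2L+2}n^{-C}\ge n^{-c_1}$$

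for a suitable $c_1$. Also $\Sigma\succeq\kappa\,\mathrm{Id}$ for large $n$. ∎

### A.6 Proof for Theorem 3.2

**The source problem.** Unique 3-SAT asks whether a 3-CNF formula is satisfiable, given that it has at most one satisfying assignment. We use three published results.

- A bounded-error polynomial-time algorithm for Unique 3-SAT implies NP = RP (Valiant and Vazirani, 1986).
- If Unique 3-SAT on $v$ variables has a randomized $O(2^{\epsilon v})$-time algorithm for every $\epsilon>0$, then so does 3-SAT (Calabro et al., 2008).
- For every $\epsilon>0$, a 3-CNF formula can be written, in time $2^{\epsilon v}\mathrm{poly}(v)$, as a disjunction of at most $2^{\epsilon v}$ 3-CNF formulas on the same variables with $O(v)$ clauses each (Impagliazzo et al., 2001).

The last transformation preserves the property of having at most one solution. So rETH excludes a $2^{o(k_0)}$-time algorithm for Unique 3-SAT with $k_0$ clauses.

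Given such a formula, create a vertex for each clause and each satisfying assignment of that clause's variables. Join two vertices if their assignments conflict (Feige et al., 1996). This graph has $m_0\le7k_0$ vertices and no independent set larger than $k_0$. Its independent $k_0$-sets correspond bijectively to the satisfying assignments of the variables that occur in the formula.

Add $100m_0$ isolated vertices to obtain $F$, and set $k=k_0+100m_0$. Then $F$ has exactly one independent $k$-set if the formula is satisfiable, and none otherwise. Form $\Sigma$ by (2). It has $n=\Theta(k_0)$ variables, and forming it does not require knowing $I$. Set $c=c_1+1$.

**The unsatisfiable case.** Extend $D_B$ to a DAG $D_0$ by appending the remaining variables one at a time, each with all earlier variables as parents. Since $\Sigma_B=\Gamma_B$ is Markov to $D_B$, the matrix $\Sigma$ is Markov to $D_0$.

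Exception (E2) does not occur, and the tests in (E1) are d-separated in $D_0$. By Lemma 3.3 and (1), every d-connected test has $|\rho_{ab\cdot S}|\ge\kappa n^{-c_1}>\lambda$.

Every variable outside $B$ depends on $U$, and the targets do not. By Lemma 3.1, oracle SNAP(0) retains only variables in $B\setminus\{U\}$. Every edge at $X$ belongs to a v-structure: the parents of $X$ are mutually non-adjacent, we have $X\to Y\gets Z_3$, and all other children of $X$ are also children of $U$. So the model belongs to $\mathcal M_L(n,\lambda,\mu)$.

The effect of $X$ on $Y$ is below $-1/2$ by Lemma 3.2. Every valid adjustment set contains $W$, and so does every ancestral set that contains the targets.

**The satisfiable case.** Define $D_1$ as follows. Start from $D_B$ with $W$ deleted. Append the layers $H_1^I,\dots,H_L^I,\{W\}$ in order. Give each new variable as parents the whole previous layer and the earlier variables of its own layer. Finally append the decoys, each with all earlier variables as parents.

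Since $A$ vanishes on $I\times I$, the covariance of the non-decoys does not involve $\omega$. Apply $(*)$ with $K$ equal to the set of all non-decoys. Layers $1,\dots,L$ are closed, so the precision matrix is block tridiagonal and the layers form a Markov chain. By App. A.4, the marginal on $H_0$ is Markov to $D_B$ with $W$ deleted. Hence $\Sigma$ is Markov to $D_1$.

We next show that no exceptional test has an active walk with at most $L$ edges in $D_1$. Note that after leaving an ancestral set, an active walk must follow directed edges until it reaches $S$ or ends. Decoys have only decoys as descendants, and exceptional tests contain none. So their active walks avoid the decoys.

- For (E2), any walk between $a$ and $b$ that avoids the decoys uses an edge from $H_i^I$ to the next layer. The tail of this edge is a non-collider in $S$, so the walk is not active.
- For (E1), start the walk at an endpoint in $H_0$. An active walk within $H_0$ would also be active in $D_B$, which is impossible. An active walk that leaves $H_0$ must continue to $W$, since $K\subseteq B$. This takes at least $L+1$ edges.

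The matrix $\Sigma$ is not yet faithful to $D_1$, because $W$ is uncorrelated with the roots. Replace $W$ by $W+\eta Q_L$, leaving all other variables unchanged, and call the new covariance $\Sigma'$. It is still Markov to $D_1$, since $Q_L$ is a parent of $W$ and the decoys are unconstrained.

By Lemma 3.2, $Q_L$ has a nonzero constant covariance with each root. We can therefore choose $\eta$ as a constant multiple of $\mu$ so that all four correlations between $W$ and the roots exceed $\mu$ in absolute value. The other exceptional tests with $S=\emptyset$ are d-separated in $D_1$.

The row of $Q_L$ in $\Sigma$ has bounded entries, so $\|\Sigma'-\Sigma\|=O(\mu\sqrt n)=o(n^{-c_1})$. Since $\Sigma\succeq\kappa\,\mathrm{Id}$, each inverse $\Sigma_K^{-1}$ also changes by $o(n^{-c_1})$. By (1), all non-exceptional tests still have $|\rho_{ab\cdot S}|>\lambda$. Moreover, the Kullback–Leibler divergence is

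$$\mathrm{KL}\big(\mathcal N(0,\Sigma')\,\|\,\mathcal N(0,\Sigma)\big)=\tfrac12\eta^2\,\Sigma_{Q_LQ_L}(\Sigma^{-1})_{WW}=O(\mu^2). \tag{7}$$

The unfaithful parameters of a Gaussian DAG model have measure zero (Spirtes et al., 2000, Theorem 3.2). An arbitrarily small further perturbation within the model of $D_1$ therefore makes $\Sigma'$ faithful. It preserves all strict inequalities above and the $O(\mu^2)$ bound in (7). The conditions on SNAP(0) and on the edges at $X$ hold as in the unsatisfiable case. Thus $(D_1,\Sigma')$ belongs to $\mathcal M_L(n,\lambda,\mu)$.

The effect of $X$ on $Y$ now exceeds $1/2$. No valid adjustment set contains $W$, because $W$ is a descendant of $Y$. An ancestral set that contains $W$ contains every non-decoy, and there are at most $Lm_0<n/100$ decoys. So no correct answer to task 3 contains $W$.

**The reduction.** Run the given algorithm on samples from $\mathcal N(0,\Sigma)$. The entries of $\Sigma$ lie in a fixed number field, and its condition number is polynomial in $n$. The digits that the algorithm reads can therefore be generated, within total variation distance $0.01$, in time polynomial in $n$ and in its running time. Report "satisfiable" if the returned set omits $W$, or if the returned sign is positive.

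If the formula is unsatisfiable, the samples come from $(D_0,\Sigma)$, and the report is correct with probability at least $2/3-0.01$.

If it is satisfiable, compare with samples from $(D_1,\Sigma')$. By (7) and Pinsker's inequality, the laws of $c'\mu^{-2}$ samples from $\Sigma$ and from $\Sigma'$ differ by at most $0.05$ in total variation, for a sufficiently small $c'=c'(L)$. The report is then correct with probability at least $2/3-0.06>0.6$.

Independent repetitions and a majority vote reduce the error exponentially. Since $n=\Theta(k_0)$, a polynomial-time algorithm gives NP = RP, and a $2^{o(n)}$-time algorithm contradicts rETH. ∎
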